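# THE NUMBER OF TERMS IN HANDELMAN CERTIFICATES ON THE HYPERCUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Handelman certificate on the hypercube $[0,1]^n$ writes a polynomial as a positive combination of products of the constraints $x_i$ and $1-x_i$. The known certificates for a lower bound within $\epsilon$ of the minimum have on the order of $\epsilon^{-n}$ terms. We ask how many terms are needed when the degree is unrestricted. For a fixed polynomial whose minimizers are nondegenerate and not all vertices, the answer is $\Theta(1/\epsilon)$ in every dimension. For arbitrary polynomials of degree $m$, the error bound that de Klerk and Laurent obtain from $(d+1)^n$ Bernstein polynomials is already achieved by a fixed set of $(C_md)^{(n+1)/2}$ products. For this error bound, a convex quadratic needs $(cd)^{(n-1)/2}$ terms, even if the hypercube may be subdivided into boxes. The constants $C_m$ and $c$ do not depend on $n$ or $d$.

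**Key words.** Handelman representation, sparse certificate, Bernstein coefficients, bound constrained polynomial optimization, log-concavity, linear programming.

**AMS subject classifications.** 90C26, 90C60, 41A10

## 1. Introduction

We consider certificates for lower bounds on
$$p_{\min}:=\min\{p(x)\mid x\in Q\},\qquad Q=[0,1]^n,$$
where $p$ is a real polynomial. By Handelman's theorem [9], for every $\epsilon>0$ the polynomial $f=p-p_{\min}+\epsilon$ can be written as
$$f=\sum_{\nu=1}^N\lambda_\nu\,x^{\alpha_\nu}(1-x)^{\beta_\nu},\qquad \lambda_\nu>0,\quad \alpha_\nu,\beta_\nu\in\mathbb N^n. \tag{1.1}$$
We call $x^\alpha(1-x)^\beta=\prod_i x_i^{\alpha_i}(1-x_i)^{\beta_i}$ a *product*, and we call (1.1) a *certificate* of *length* $N$ and *degree* $\max_\nu|\alpha_\nu+\beta_\nu|$. Let $\ell(f)$ be the least length of a certificate for $f$.

De Klerk and Laurent [6] used Bernstein polynomials to construct certificates of degree $O(1/\epsilon)$. Their certificates have one term for each point of a grid of mesh about $\epsilon$, and hence on the order of $\epsilon^{-n}$ terms. The length is the number of coefficients that have to be stored, and the number of variables of the corresponding linear program that are actually used. This suggests the following question.

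> *How does $\ell(p-p_{\min}+\epsilon)$ grow as $\epsilon\to0$? Does a certificate need as many terms as the grid has points?*

We show that it does not. For generic $p$ the length is at most linear in $1/\epsilon$, and in the worst case it is roughly the square root of the number of grid points.

The rest of the introduction reviews earlier work, states the results, and collects facts on Bernstein coefficients. Section 2 constructs a replacement for the univariate Bernstein basis. Section 3 derives the upper bounds from it, and Section 4 proves the lower bounds.

**Some notation.** We write $\mathcal P_{n,m}$ for the real polynomials in $n$ variables with degree at most $m$ in each variable. The sum of the absolute values of the *nonconstant* coefficients of $f$ is denoted by $\|f\|$. The Bernstein polynomials of order $d$ are
$$B_{d,a}(x)=\binom da x^a(1-x)^{d-a}\qquad(0\le a\le d).$$
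For $d\ge m$, every $p\in\mathcal P_{n,m}$ has a unique expansion in the $(d+1)^n$ polynomials $\prod_iB_{d,a_i}(x_i)$. Its coefficients are the *Bernstein coefficients of order $d$*, and $p^{(d)}_{\rm Ber}$ is the smallest of them.

### 1.1. Known bounds on degree and length

The Bernstein polynomials sum to 1, so $p-p^{(d)}_{\rm Ber}$ has a certificate of degree at most $dn$ and length at most $(d+1)^n$. The quality of this bound is given by the following result.

**THEOREM 1.1** (de Klerk and Laurent [6, Theorems 2.1(iii) and 3.4(iii)]). *Let $p=\sum_\alpha p_\alpha x^\alpha$ have degree $m\ge2$. Then*
$$p_{\min}-p^{(d)}_{\rm Ber}\le\frac{\kappa}{d}\qquad\text{for all integers } d\ge m, \tag{1.2}$$
*with $\kappa=\binom{m+1}{3}n^m\max_\alpha|p_\alpha|\,\alpha!/|\alpha|!$. If $p=x^TAx+b^Tx+c$ is quadratic, then (1.2) holds with $\kappa=\sum_i\max\{A_{ii},0\}$.*

Later work has concentrated on the degree. Heijmans-Kuryatnikova, Vera and Zuluaga [10] use the degree bound of [6] to treat general semialgebraic sets. With sums of squares as multipliers, Laurent and Slot [11] obtain error $O(1/r^2)$ at degree $r$, and the optimal worst-case rate $1/r^4$ is announced in [15].

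For the length we know of no general bound better than counting a basis, which gives order $\epsilon^{-n}$; see [13] for such counts. De Loera, Dutra and Köppe [7] search for short Handelman decompositions with a linear program and report experimental savings, and theirs is the closest work to our question. Boudaoud, Caruso and Roy [4] shorten univariate certificates by subdividing the interval, which replaces (1.1) by several identities. Certificate size is also studied in proof complexity (see [1]), but there the variables are Boolean and $2^n$ products always suffice.

One lower bound comes from CR geometry. D'Angelo, Kos and Riehl [5] proved that a univariate certificate for the constant $f=1$, of length $N$ and positive degree, has degree at most $2N-3$. See also Lebl and Peters [12].

### 1.2. Main results

Call a global minimizer $z$ of $p$ on $Q$ *nondegenerate* if $\partial_ip(z)\ne0$ whenever $z_i\in\{0,1\}$, and the Hessian of $p$ at $z$ with respect to the remaining variables is positive definite.

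This is the generic situation: for any $p$ and almost every $v\in\mathbb R^n$, all minimizers of $p+v^Tx$ are nondegenerate. Indeed, by Sard's theorem the critical points on a given face have nonsingular Hessians for almost every choice of the components of $v$ along that face. Almost every choice of the other components then makes the normal derivatives at these points nonzero.

**THEOREM 1.2.** *Let $p$ be a polynomial all of whose global minimizers on $Q$ are nondegenerate. There are constants $c_p,C_p>0$, depending on $p$, such that the following holds for $0<\epsilon\le1$.*

- (i) $\ell(p-p_{\min}+\epsilon)\le C_p/\epsilon$.
- (ii) *If some global minimizer is not a vertex of $Q$, then $\ell(p-p_{\min}+\epsilon)\ge c_p/\epsilon$.*

The second theorem makes no assumption on the minimizers, and its constants do not depend on the dimension. Its lower bound applies to a wider class of certificates. A *subdivision certificate* for $f$ partitions $Q$ into finitely many axis-parallel boxes $\prod_i[l_i,u_i]$ and, for each box, writes $f$ as a positive combination of products of the $x_i-l_i$ and $u_i-x_i$. Let $\ell_{\rm sub}(f)\le\ell(f)$ be the least total number of terms.

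**THEOREM 1.3.** *There are constants $C_m$, depending only on $m$, and an absolute constant $c>0$ with the following properties.*

- (i) *For all integers $n\ge1$ and $d\ge m\ge2$ there is a set $S$ of products of degree at most $3dn$, with*
$$|S|\le (C_md)^{(n+1)/2},$$
*such that $p-p_{\min}+\kappa/d$ is a nonnegative combination of elements of $S$ whenever $p\in\mathcal P_{n,m}$ and $\kappa$ satisfy (1.2).*
- (ii) *Let $n\ge2$ and $p=(x_1+\dots+x_n-n/2)^2$, for which Theorem 1.1 gives $\kappa=n$. Then, for all $d\ge1$,*
$$\ell_{\rm sub}(p-p_{\min}+\kappa/d)\ge(cd)^{(n-1)/2}.$$

The set $S$ does not depend on $p$. Thus the linear program $\sup\{t\mid p-t\in\operatorname{cone}(S)\}$ has the error guarantee of Theorem 1.1, with $|S|$ multipliers in place of $(d+1)^n$.

When $n\ge\max\{2,\log d\}$, Theorem 1.3 determines the $n$th root of the worst-case length up to a factor depending only on $m$: it is $\sqrt d$. For fixed $n\ge2$ a gap in the exponent remains, which we discuss in Section 5. Table 1.1 summarizes the bounds.

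| | Bernstein basis [6] | new upper bound | new lower bound |
|---|---|---|---|
| fixed $p$ as in Theorem 1.2(ii), error $\epsilon$ | $O(\epsilon^{-n})$ | $O(1/\epsilon)$ | $\Omega(1/\epsilon)$ |
| worst $p$ of degree at most $m$, error $\kappa/d$ | $(d+1)^n$ | $(C_md)^{(n+1)/2}$ | $(cd)^{(n-1)/2}$ |

TABLE 1.1. *Bounds on the length of certificates on the hypercube.*

### 1.3. Bernstein coefficients and degree elevation

For $q\in\mathcal P_{1,m}$ and $D\ge m$, write $q=\sum_ab^{(D)}_a(q)B_{D,a}$. We have
$$b_a^{(D)}(x^i)=\prod_{l=0}^{i-1}\frac{a-l}{D-l}\in[0,1]. \tag{1.3}$$
In particular, $b_a^{(D)}(q)$ is a polynomial in $a$ of degree at most $m$.

The number (1.3) is the probability that $i$ draws without replacement from $D$ items all fall among $a$ marked items. With replacement the probability is $(a/D)^i$, and the two differ by at most the probability of a repeated draw. Therefore
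$$\big|b^{(D)}_a(q)-q(a/D)\big|\le\binom m2\frac{\|q\|}{D}. \tag{1.4}$$
Expanding (1.3) in powers of $1/D$ gives, for fixed $q$ and uniformly in $t=a/D$,
$$b^{(D)}_a(q)=q(t)-\frac{t(1-t)q''(t)}{2D}+O(D^{-2}). \tag{1.5}$$

Finally, let $D'=D+\Delta$. Multiplying by $(x+(1-x))^\Delta$ gives the degree elevation formulas
$$B_{D,a}=\sum_{v=0}^{D'}h_v(a)B_{D',v},\qquad b^{(D')}_v=\sum_{a=0}^Dh_v(a)\,b_a^{(D)},\qquad h_v(a):=\frac{\binom Da\binom{\Delta}{v-a}}{\binom{D'}v}. \tag{1.6}$$
For each $v$, the function $h_v$ is a hypergeometric probability distribution. It is log-concave, and its variance is
$$\frac{v(D'-v)}{D'-1}\cdot\frac{D\Delta}{D'^2}. \tag{1.7}$$

## 2. Results for univariate polynomials

Bernstein polynomials of order $d$ with nearby indices are nearly equal, and only about $\sqrt d$ of them are essentially different. We will group the indices into blocks and keep one polynomial from each block. This creates an error, because the Bernstein polynomials are linearly independent. The next lemma will show that, after a degree elevation, the coefficients of the error are small compared with the original ones.

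**LEMMA 2.1.** *For every $m\ge1$ and $\eta>0$ there is a $\delta\in(0,1]$ with the following property. Let $h$ be a log-concave probability distribution supported on a finite interval of $\mathbb Z$, with standard deviation $\sigma$. Let $\pi:\mathbb Z\to\mathbb Z$ satisfy $|\pi(a)-a|\le\delta\sigma$ for all $a$. Then every polynomial $P$ of degree at most $m$ satisfies*
$$\sum_a|P(a)|\,|h(a)-h(\pi(a))|\le\eta\sum_a|P(a)|\,h(a). \tag{2.1}$$

**Proof.** After a translation, $h$ is maximal at $0$. Set $s=1/h(0)$ and $u=\lfloor3s\rfloor$. By unimodality, $h(\pm u)\le1/(u+1)\le h(0)/3$. Log-concavity then gives
$$h(a)\le\frac1s\exp\Big(1-\frac{|a|}{3s}\Big)\qquad(a\in\mathbb Z). \tag{2.2}$$
Hence there is an absolute constant $R\ge1$ such that $\sigma\le Rs$ and the set $\{|a|>Rs\}$ has probability at most $1/4$.

Take $\delta\le1/(8mR)$ and put $k=\lfloor\delta\sigma\rfloor$. If $k=0$ or $P=0$, there is nothing to prove. Otherwise $1\le k\le\delta Rs$, so that $s\ge8m$ and $k\le s$. Factor $P(st)=\gamma\prod_i(t-z_i)$ over $\mathbb C$, and set $\Gamma=|\gamma|\prod_i(1+|z_i|)$.

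We first bound the right side of (2.1) from below. For each $i$, at most $s/(8m)+1\le s/(4m)$ integers $a$ satisfy $|a/s-z_i|<1/(16m)$, and each has probability at most $1/s$. So with probability at least $1/2$, the number $t=a/s$ satisfies $|t|\le R$ and $|t-z_i|\ge1/(16m)$ for all $i$. For such $t$,
$$1+|z_i|\le1+R+|t-z_i|\le\big(16m(1+R)+1\big)|t-z_i|.$$
Thus $\sum_a|P(a)|h(a)\ge c_1\Gamma$, where $c_1>0$ depends only on $m$.

For the left side, use $|P(a)|\le\Gamma(1+|a|/s)^m$ and
$$|h(a)-h(\pi(a))|\le\sum_{b=a-k}^{a+k-1}|h(b+1)-h(b)|.$$
Since $k\le s$, the left side of (2.1) is at most
$$2k\Gamma\sum_b(2+|b|/s)^m\,|h(b+1)-h(b)|.$$
By unimodality and (2.2), the sum of $|h(b+1)-h(b)|$ over $|b|\ge ls$ is $O(\exp(-l/3)/s)$ for $l=0,1,2,\dots$. So the last display is at most $c_2\Gamma k/s\le c_2R\delta\Gamma$, where $c_2$ depends only on $m$. It remains to require $\delta\le\eta c_1/(c_2R)$. $\square$

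Fix $d\ge m\ge2$. Let $\delta$ be given by Lemma 2.1 for $\eta=1/96$, and set $M=36/\delta$. Thus $M$ depends only on $m$. Put $J=\lfloor\log_4d\rfloor$ and
$$D_0=d,\qquad D_{j+1}=D_j+4^{J-1-j}\quad(0\le j<J).$$
Then $d\le D_j\le4d/3$ and $D_{j+1}-D_j\ge4^{-j-2}d$.

For $0\le j\le J$ and $0\le a\le D_j$, write $\bar a=\min\{a,D_j-a\}$. Split $\{0,\dots,D_j\}$ into the halves $a\le D_j/2$ and $a>D_j/2$, and split each half according to the value of $\lfloor M2^j\sqrt{\bar a}\rfloor$. The resulting nonempty sets are the *blocks of level $j$*. There are at most $4M2^j\sqrt d$ of them.

Two elements $a,a'$ of the same block satisfy
$$|a-a'|\le\frac{3\sqrt{\bar a}}{M2^j}. \tag{2.3}$$
Indeed, $|\sqrt{\bar a}-\sqrt{\bar a'}|<1/(M2^j)<1$. If $\bar a=0$, this forces $a'=a$. Otherwise $\sqrt{\bar a}+\sqrt{\bar a'}\le3\sqrt{\bar a}$, and (2.3) follows on multiplying. Since $2^J>\sqrt d/2$, the blocks of level $J$ are singletons.

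Let $K$ be the set of pairs $k=(j,I)$, where $I$ is a block of level $j$.

**PROPOSITION 2.2.** *For each $k=(j,I)\in K$ there are a positive multiple $\psi_k$ of $B_{D_j,\min I}$, a linear functional $\mu_k$ on $\mathcal P_{1,m}$ with $\mu_k(1)=1$, and a number $\rho_k\ge16^j/6$, such that the following holds.*

- (i) *$q=\sum_{k\in K}\mu_k(q)\psi_k$ for every $q\in\mathcal P_{1,m}$. In particular, $\sum_k\psi_k=1$.*
- (ii) *If $q^{(d)}_{\rm Ber}\ge0$, then $\mu_k(q)\ge\frac13\min_{a\in I}b_a^{(D_j)}(q)\ge0$.*
- (iii) $\sum_{k\in K}\rho_k\psi_k=1$.

**Proof.** Fix $j<J$. Let $h_v$ be the distributions in (1.6) for $D=D_j$ and $D'=D_{j+1}$, and let $\pi(a)$ be the least element of the block containing $a$. For a vector $F=(F_a)_{a=0}^{D_j}$ define
$$(T_jF)_v=\sum_aF_a\big(h_v(a)-h_v(\pi(a))\big).$$
By (1.6),
$$\sum_aF_aB_{D_j,a}=\sum_{I}\Big(\sum_{a\in I}F_a\Big)B_{D_j,\min I}+\sum_v(T_jF)_vB_{D_{j+1},v}, \tag{2.4}$$
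where $I$ runs over the blocks of level $j$. For $j=J$ the same identity holds without the last sum.

Let $b^j$ be the vector of Bernstein coefficients of $q$ of order $D_j$. If $q^{(d)}_{\rm Ber}\ge0$, then all $b^j$ are nonnegative by (1.6). We claim that in this case, with inequalities read entrywise,
$$|F|\le b^j\quad\Longrightarrow\quad|T_jF|\le\tfrac1{96}\,b^{j+1}. \tag{2.5}$$

To see this, fix $v$, put $\bar v=\min\{v,D_{j+1}-v\}$, and let $\sigma$ be the standard deviation of $h_v$. By (1.7),
$$\sigma^2\ge\frac{\bar v}{2}\cdot\frac{d\cdot4^{-j-2}d}{(2d)^2}=\frac{4^{-j}\bar v}{128}.$$
If $h_v(a)>0$, then $a\le v$ and $D_j-a\le D_{j+1}-v$, so $\bar a\le\bar v$. Hence, whenever $a$ or $\pi(a)$ lies in the support of $h_v$, inequality (2.3) gives $|a-\pi(a)|\le36\sigma/M=\delta\sigma$. The other integers $a$ contribute nothing to $(T_jF)_v$, and for them we may take $\pi(a)=a$. Now Lemma 2.1, applied to $P(a)=b_a^{(D_j)}(q)$, gives
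$$|(T_jF)_v|\le\tfrac1{96}\sum_ab^j_a\,h_v(a)=\tfrac1{96}\,b^{j+1}_v,$$
which proves (2.5).

Next let $\theta\in\{1/32,\,1/2\}$ and $\tau_j=\theta^j/\sum_{i=0}^J\theta^i$. For arbitrary $q\in\mathcal P_{1,m}$ define
$$F^0=\tau_0b^0,\qquad F^{j+1}=\tau_{j+1}b^{j+1}+T_jF^j,\qquad \Lambda^\theta_{(j,I)}(q)=\sum_{a\in I}F^j_a .$$
These quantities are linear in $q$. Apply (2.4) to each $F^j$ and sum over $j$. The terms involving $T_jF^j$ cancel, and $\sum_j\tau_j=1$, so
$$q=\sum_{k=(j,I)\in K}\Lambda^\theta_k(q)\,B_{D_j,\min I}. \tag{2.6}$$

If $q^{(d)}_{\rm Ber}\ge0$, then by induction on $j$,
$$\tfrac12\tau_jb^j\le F^j\le\tfrac32\tau_jb^j. \tag{2.7}$$
Indeed, (2.5) and (2.7) for $j$ give $|T_jF^j|\le\frac1{64}\tau_jb^{j+1}\le\frac12\tau_{j+1}b^{j+1}$. In particular, taking $q=1$, we have $\frac12\tau_j|I|\le\Lambda_k^\theta(1)\le\frac32\tau_j|I|$.

Now set
$$\psi_k=\Lambda_k^{1/32}(1)\,B_{D_j,\min I},\qquad\mu_k=\frac{\Lambda_k^{1/32}}{\Lambda_k^{1/32}(1)},\qquad\rho_k=\frac{\Lambda_k^{1/2}(1)}{\Lambda_k^{1/32}(1)}.$$
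Then (i) and (iii) are instances of (2.6), and (ii) follows from (2.7). Finally, $\tau_j\ge2^{-j-1}$ for $\theta=1/2$ and $\tau_j\le32^{-j}$ for $\theta=1/32$, which gives $\rho_k\ge16^j/6$. $\square$

We record two consequences. Summing over the levels gives
$$|K|\le8Md,\qquad\sum_k\rho_k^{-1/2}\le\Sigma,\qquad\sum_k\rho_k^{-1}\le\Sigma,\qquad\text{where }\Sigma:=28M\sqrt d. \tag{2.8}$$
Moreover, by (ii), $\mu_k(1)=1$ and Farkas' lemma, $\mu_k$ is a convex combination of the functionals $b_a^{(d)}$ on $\mathcal P_{1,m}$. Together with (1.6), this shows that
$$\mu_k\text{ is a convex combination of }b^{(d')}_0,\dots,b^{(d')}_{d'}\quad\text{whenever }m\le d'\le d. \tag{2.9}$$

## 3. Upper bounds in the multivariate case

We apply Proposition 2.2 to one variable at a time. Property (iii) lets us distribute the permitted error unevenly. The many indices of high level receive a large share of it, and so they need only a short certificate in the remaining variables.

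### 3.1. Arbitrary polynomials

**Proof of Theorem 1.3(i).** We construct a set of products for the error $2\kappa/d$, of degree at most $4d/3$ in each variable. The theorem follows on replacing $d$ by $2d$.

For a word $\omega=(k_1,\dots,k_i)$ over $K$, with $0\le i\le n-1$, put
$$\psi_\omega=\psi_{k_1}(x_1)\cdots\psi_{k_i}(x_i),\qquad\rho_\omega=\rho_{k_1}\cdots\rho_{k_i}.$$
Let $p_\omega(x_{i+1},\dots,x_n)$ be obtained from $p$ by applying $\mu_{k_l}$ in the variable $x_l$, for $l=1,\dots,i$.

Grow a tree from the empty word as follows. A word is a leaf if it has length $n-1$ or if $\rho_\omega>d$. Any other word has the children $(\omega,k)$, $k\in K$. This tree does not depend on $p$. Applying Proposition 2.2(i) and (iii) at each inner node gives
$$p=\sum_\omega\psi_\omega p_\omega,\qquad1=\sum_\omega\psi_\omega=\sum_\omega\rho_\omega\psi_\omega,$$
where the sums run over the leaves. Hence
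$$p-p_{\min}+\frac{2\kappa}d=\sum_\omega\psi_\omega\Big(p_\omega-p_{\min}+\frac{\kappa(1+\rho_\omega)}d\Big). \tag{3.1}$$

Put $d_\omega=\max\{m,\lceil d/(1+\rho_\omega)\rceil\}\le d$. By (2.9), each Bernstein coefficient of $p_\omega$ of order $d_\omega$ is a convex combination of Bernstein coefficients of $p$ of that order. By (1.2), it is therefore at least
$$p_{\min}-\kappa/d_\omega\ \ge\ p_{\min}-\kappa(1+\rho_\omega)/d.$$
So the bracket in (3.1) has nonnegative Bernstein coefficients of order $d_\omega$. Up to positive scalars, let $S$ consist of the $\psi_\omega$ multiplied by the Bernstein basis polynomials of order $d_\omega$ in the remaining variables.

It remains to count. A leaf with $\rho_\omega\le d$ has length $n-1$ and contributes $d_\omega+1\le(m+2)d/\rho_\omega$ products. By (2.8), these leaves contribute at most $(m+2)d\,\Sigma^{n-1}$ in total.

Every other leaf has $d_\omega=m$ and contributes at most $(m+1)^n$ products. Its parent $\omega'$ has length at most $n-2$ and satisfies $1\le(d/\rho_{\omega'})^{1/2}$. By (2.8), the number of such parents is at most
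$$\sqrt d\,\sum_{i=0}^{n-2}\Sigma^i\le2\sqrt d\,\Sigma^{n-2}.$$
Each has at most $8Md$ children, so there are at most $d\,\Sigma^{n-1}$ such leaves. Altogether,
$$|S|\le\big(m+2+(m+1)^n\big)\,d\,(28M\sqrt d)^{n-1}\le(C_md)^{(n+1)/2}.\qquad\square$$

### 3.2. Polynomials with nondegenerate minimizers

Here we also use the growth of $p$ away from its minimizers. We measure it by a polynomial
$$w(t)=\gamma\,t(1-t)\prod_{\zeta\in Z}(t-\zeta)^2,\qquad\gamma>0,\quad Z\subset(0,1)\text{ finite}. \tag{3.2}$$

**LEMMA 3.1.** *Fix $w$ as in (3.2), $m\ge\deg w$, $R>0$ and $n\ge0$. There is a constant $C$ such that $\ell(f)\le C(1+1/\epsilon)$ whenever $\epsilon>0$, $f\in\mathcal P_{n,m}$, $\|f\|\le R$, and*
$$f(x)\ge\epsilon+\sum_{i=1}^nw(x_i)\qquad\text{on }Q.$$

**Proof.** We use induction on $n$. Below, $C$ denotes varying constants that depend only on $w,m,R,n$. For $n=0$, $f$ is a positive constant and $\ell(f)=1$.

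Let $n\ge1$, and apply Proposition 2.2 with
$$d=\max\Big\{m,\Big\lceil\tfrac4\epsilon\tbinom m2\big(R+\|w\|\big)\Big\rceil\Big\}\le C(1+1/\epsilon).$$
Letting $\mu_k$ act on $x_1$, define $f_k=\mu_k(f)+\frac\epsilon2(\rho_k-1)$. Then
$$f=\sum_{k\in K}\psi_k(x_1)\,f_k(x_2,\dots,x_n). \tag{3.3}$$
By (1.3) and (2.9) we have $0\le\mu_k(x_1^i)\le1$, so $\|f_k\|\le R$.

We now bound $f_k$ from below. Fix $x_2,\dots,x_n\in[0,1]$. The polynomial $q(x_1)=f(x)-\epsilon-\sum_iw(x_i)$ is nonnegative on $[0,1]$, and $\|q\|\le R+\|w\|$. By (1.4), $q+\epsilon/4$ has nonnegative Bernstein coefficients of order $d$. Hence $\mu_k(q)\ge-\epsilon/4$.

Also by (1.4), $b_a^{(D)}(w+\epsilon/4)\ge w(a/D)\ge0$ for all $D\ge d$. So for $k=(j,I)$, Proposition 2.2(ii) gives
$$\mu_k(w)\ge\frac{w_k}3-\frac\epsilon4,\qquad\text{where }w_k:=\min_{a\in I}w(a/D_j).$$
Adding the two estimates, we obtain
$$f_k\ge\epsilon_k+\sum_{i\ge2}w(x_i),\qquad\epsilon_k:=\frac{\rho_k\epsilon}2+\frac{w_k}3\ge\frac{16^j\epsilon+w_k}{12}.$$
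By (3.3) and induction, $\ell(f)\le C\sum_k(1+1/\epsilon_k)$. Since $|K|\le8Md$, it remains to bound $\sum_k1/\epsilon_k$.

We claim that, for every $u>0$, at most $C(1+2^j\sqrt{du})$ blocks of level $j$ have $w_k\le u$. The zeros of $y\mapsto w(y^2)$ in $[0,1/\sqrt2]$ all have multiplicity two. Hence the conditions $a\le D_j/2$ and $w(a/D_j)\le u$ confine $\sqrt a$ to at most $|Z|+1$ intervals of length $C\sqrt{du}$. On these intervals, $\lfloor M2^j\sqrt a\rfloor$ takes at most $C(1+2^j\sqrt{du})$ values. The half $a>D_j/2$ is treated in the same way using $w(1-y^2)$, and the claim follows.

Put $u_{j,l}=4^l16^j\epsilon$ for $l\ge0$. If $l$ is the least index with $w_k\le u_{j,l}$, then $\epsilon_k\ge u_{j,l}/48$. Therefore
$$\sum_k\frac1{\epsilon_k}\le C\sum_{j,l\ge0}\frac{1+2^j\sqrt{d\,u_{j,l}}}{u_{j,l}}\le C\Big(\frac1\epsilon+\sqrt{\frac d\epsilon}\Big)\le C\Big(1+\frac1\epsilon\Big).\qquad\square$$

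**Proof of Theorem 1.2(i).** Let $z$ be a global minimizer, and set
$$E_z(x)=\sum_{i:\,z_i\in\{0,1\}}|x_i-z_i|+\sum_{i:\,0<z_i<1}(x_i-z_i)^2.$$
By Taylor's formula and nondegeneracy, $p-p_{\min}$ is at least a positive multiple of $E_z$ on a neighbourhood of $z$ in $Q$. So the minimizers are isolated, and by compactness there are finitely many.

Let $Z$ be the set of their coordinates that lie in $(0,1)$, and define $w$ by (3.2). Near each minimizer $z$ we have $\sum_iw(x_i)=O(\gamma E_z(x))$. Outside these neighbourhoods, $p-p_{\min}$ is bounded away from zero. Thus, for small enough $\gamma$,
$$p-p_{\min}\ge\sum_iw(x_i)\qquad\text{on }Q.$$
Now apply Lemma 3.1 to $f=p-p_{\min}+\epsilon$, with $R=\|p\|$ and $m=\max\{\deg p,\deg w\}$. $\square$

## 4. Lower bounds

### 4.1. Length versus degree

The bound of D'Angelo, Kos and Riehl [5] extends, with an additive loss, from the constant $1$ to any polynomial. The proof counts sign changes, in the spirit of [5, 12] and of Avendaño [2].

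**PROPOSITION 4.1.** *A certificate for $f$ of length $N$ has degree at most $\deg f+2N$.*

**Proof.** Let $m=\deg f$, and suppose that the certificate (1.1) has degree $r>m$. Setting all variables equal to $t$ gives
$$q(t)=\sum_\nu\lambda_\nu t^{a_\nu}(1-t)^{r_\nu-a_\nu},\qquad\deg q\le m,\qquad\max_\nu r_\nu=r.$$
For $m\le s\le r$, let $q_s$ be the sum of the terms with $r_\nu>s$. It equals $q$ minus the other terms, so $\deg q_s\le s$. Since $\lambda_\nu>0$, we have $q_s\ne0$ for $s<r$, whereas $q_r=0$. The polynomials $U_s(y)=(1-y)^sq_s\big(y/(y-1)\big)$ satisfy
$$U_{s+1}=(1-y)U_s-\sum_{\nu:\,r_\nu=s+1}\lambda_\nu(-y)^{a_\nu}.$$

Let $V(U)$ be the number of sign changes in the coefficient sequence of $U$, with $V(0)=0$. As in the classical proof of Descartes' rule, $V((1-y)U)\ge V(U)+1$ for $U\ne0$. Altering one coefficient changes $V$ by at most 2. Hence $0=V(U_r)\ge(r-m)-2N$. $\square$

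In particular, the certificates of Theorem 1.2(i) have degree $O(1/\epsilon)$.

**Proof of Theorem 1.2(ii).** Let $z$ be a global minimizer with $0<z_i<1$. Let $q$ be the restriction of $p-p_{\min}$ to the line through $z$ in the $i$th coordinate direction. Then $q(z_i)=q'(z_i)=0$ and $q''(z_i)>0$. By (1.5) with $a=\lfloor Dz_i\rfloor$, there are $c'>0$ and an integer $D_*\ge\deg p$ such that $q^{(D)}_{\rm Ber}\le-c'/D$ for all $D\ge D_*$.

A certificate of degree $r$ for $p-p_{\min}+\epsilon$ restricts to one for $q+\epsilon$. By (1.6), it follows that $q^{(D)}_{\rm Ber}\ge-\epsilon$ for $D=\max\{r,D_*\}$. So $r\ge c'/\epsilon$ whenever $\epsilon<c'/D_*$, and Proposition 4.1 gives
$$\ell(p-p_{\min}+\epsilon)\ge\tfrac12\big(c'/\epsilon-\deg p\big).$$
This proves the claim for small $\epsilon$. Since $\ell\ge1$, it holds for all $\epsilon\le1$ after decreasing the constant. $\square$

### 4.2. A quadratic with many minimizers

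We show that a certificate for the polynomial in Theorem 1.3(ii) must cover a hyperplane with narrow terms. A similar covering effect is known in branch-and-bound methods as the cluster problem [8]. Here the terms have arbitrary degrees, so their narrowness has to be proved.

We use two standard facts. Convolutions of log-concave functions are log-concave [14]. A log-concave probability density $\phi$ on $\mathbb R$ with standard deviation $\sigma$ satisfies (see [3])
$$\frac1{\sqrt{12}\,\sigma}\le\sup\phi\le\frac1\sigma. \tag{4.1}$$

**LEMMA 4.2.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $F(x)=\prod_{i=1}^nF_i(x_i)$, where the $F_i\ge0$ are bounded, compactly supported, log-concave functions with positive integrals. Let $\phi=F_1*\dots*F_n$. If $t>0$ and*
$$\phi(s)^2>4\,\phi(s-t)\,\phi(s+t), \tag{4.2}$$
*then $\phi(s)\le(Ct^2/n)^{(n-1)/2}\,G$, where $G=\sup\{F(x)\mid\sum_ix_i=s\}$.*

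**Proof.** The function $\phi$ is continuous and log-concave, and $\phi(s)>0$. So $\log\phi$ has a supergradient at $s$. The hypothesis and the conclusion are unchanged if each $F_i(x_i)$ is multiplied by $c_i\exp(\beta x_i)$, with $c_i>0$ and a common $\beta\in\mathbb R$. We may therefore assume that the $F_i$ are probability densities and that $\phi$ is maximal at $s$. Order their standard deviations as $\sigma_1\ge\dots\ge\sigma_n$, and put $\sigma^2=\sum_i\sigma_i^2$.

Let $\phi_A$ and $\phi_B$ be the convolutions of the $F_i$ with odd and even indices, respectively. Their standard deviations satisfy $\sigma_A\ge\sigma_B$ and $\sum_{i\ge2}\sigma_i^2\le2\sigma_B^2$. Being unimodal, $\phi_B$ has total variation $2\sup\phi_B$. By (4.1), $\phi=\phi_A*\phi_B$ is therefore Lipschitz with constant $2/(\sigma_A\sigma_B)$.

By (4.2), one of the values $\phi(s\pm t)$ is less than $\phi(s)/2$. Hence
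$$\frac{2t}{\sigma_A\sigma_B}\ge\frac{\phi(s)}2\ge\frac1{2\sqrt{12}\,\sigma}.$$
Since $\sigma^2\le2\sigma_A^2$, this gives $\sigma_B^2\le384t^2$. By the inequality of arithmetic and geometric means,
$$\prod_{i\ge2}\sigma_i\le\Big(\frac{768\,t^2}{n-1}\Big)^{(n-1)/2}. \tag{4.3}$$

Integrating $\sqrt{F_i(x)F_i(y)}\le F_i\big(\frac{x+y}2\big)$ over $x$ and using (4.1), we find
$$\Big(\int\sqrt{F_i}\Big)^2\le\frac4{\sup F_i}\le4\sqrt{12}\,\sigma_i.$$
Now $\phi(s)$ is the integral of $F$ over the hyperplane $\sum_ix_i=s$ with respect to $dx_2\cdots dx_n$. On this hyperplane $F\le\sqrt{GF}$, and $F_1\le1/\sigma_1$. Thus
$$\phi(s)^2\le\frac G{\sigma_1}\prod_{i\ge2}\big(4\sqrt{12}\,\sigma_i\big).$$
Divide by $\phi(s)\ge1/(\sqrt{12n}\,\sigma_1)$. The lemma then follows from (4.3) and the inequalities $12n\le24^{n-1}$ and $n-1\ge n/2$. $\square$

**Proof of Theorem 1.3(ii).** By taking $c\le1/800$, we may assume that $d\ge800$. Put $\epsilon=n/d$, $t=10\sqrt\epsilon$ and $s=n/2+t$. Note that $t\le n/4$.

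Consider a subdivision certificate for $f=p+\epsilon$ with $N$ terms. Multiply each term by the indicator function of the interior of its box. This gives $N$ functions as in Lemma 4.2. Each is at most $f$ on $Q$, and their sum equals $f$ on $Q$ outside finitely many axis-parallel hyperplanes.

Let $\phi_1,\dots,\phi_N$ be the associated convolutions, and let $\phi_0$ be the one associated with the indicator function of $Q$. Since $n\ge2$, the exceptional hyperplanes meet each hyperplane $\sum_ix_i=u$ in a null set. Hence
$$\sum_{\nu=1}^N\phi_\nu(u)=\big((u-n/2)^2+\epsilon\big)\,\phi_0(u)\qquad(u\in\mathbb R).$$
At $u=s$ the right side is $101\,\epsilon\,\phi_0(s)$. By the Cauchy–Schwarz inequality and the log-concavity of $\phi_0$, the terms that violate (4.2) contribute at most
$$2\sum_\nu\sqrt{\phi_\nu(s-t)\phi_\nu(s+t)}\le2\sqrt{\epsilon\,\phi_0(s-t)\cdot401\,\epsilon\,\phi_0(s+t)}\le41\,\epsilon\,\phi_0(s).$$
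By Lemma 4.2, each of the other terms contributes at most $101\,\epsilon\,(100C/d)^{(n-1)/2}$. Therefore
$$N\ge\tfrac12\,\phi_0(s)\Big(\frac d{100C}\Big)^{(n-1)/2}.$$

Finally, the section $\sum_ix_i=s$ of $Q$ contains a copy of the central section, shrunk towards the vertex $(1,\dots,1)$ by the factor $1-2t/n\ge1/2$. The density $\phi_0$ has variance $n/12$ and is maximal at $n/2$. So (4.1) gives
$$\phi_0(s)\ge2^{-(n-1)}\phi_0(n/2)\ge2^{-(n-1)}n^{-1/2},$$
and $N\ge(cd)^{(n-1)/2}$ follows for a suitable absolute constant $c$. $\square$

## 5. Concluding remarks

For subdivision certificates of quadratics, the lower bound of Theorem 1.3(ii) is sharp in every dimension $n\ge2$, up to the value of $c$.

**PROPOSITION 5.1.** *There is an absolute constant $C$ such that, for $n\ge2$, $d\ge1$ and every quadratic $p$ with quadratic part $x^TAx$,*
$$\ell_{\rm sub}(p-p_{\min}+\kappa/d)\le(Cd)^{(n-1)/2},\qquad\text{where }\kappa=\sum_i\max\{A_{ii},0\}.$$

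**Proof.** Cut $[0,1]^{n-1}$ into $\lceil\sqrt d\rceil^{n-1}$ equal cubes. On each of them, expand $p-p_{\min}+\kappa/d$ in the rescaled Bernstein basis of order 2 in $x_1,\dots,x_{n-1}$. The $3^{n-1}$ coefficients are polynomials of degree at most 2 in $x_n$. Rescaling multiplies each $A_{ii}$, $i<n$, by at most $1/d$, so these polynomials are nonnegative on $[0,1]$ by Theorem 1.1.

Cut $[0,1]$ into at most $3^{n-1}+1$ intervals on which all of them are monotone. On such an interval, the Bernstein coefficients of order 2 of a monotone quadratic lie between its values at the endpoints, and so they are nonnegative. The total number of terms is at most $\lceil\sqrt d\rceil^{n-1}(3^{n-1}+1)3^n$. $\square$

For a single identity (1.1) in fixed dimension $n\ge2$, we have not determined the exact worst-case exponent of $d$. Theorems 1.2 and 1.3 place it between $\max\{1,(n-1)/2\}$ and $(n+1)/2$; for $n=1$ it equals 1. By Proposition 5.1, an improvement of Theorem 1.3(ii) for quadratics cannot come from an argument that also applies to subdivisions. It would have to use that (1.1) is one polynomial identity, as Proposition 4.1 does.

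Our upper bounds rely on the product structure of the hypercube: a product in $x_1$, times a product in the other variables, is again a single product. We do not know whether Theorem 1.2(i) remains true on a simplex of dimension at least two.
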